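# A SHORT PROOF OF THE CONSISTENCY OF THE SCENARIO APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramponi proved that the minimum of a convex scenario program converges almost surely to the minimum of an "essential" robust problem, that it diverges if that problem is infeasible, and that the solution converges if the essential solution is unique. The scenarios are independent and identically distributed, the costs are lower semicontinuous and pointwise measurable, and the sampled problems are almost surely feasible, are coercive with positive probability for some sample size, and have measurable solutions. This paper gives a short, self-contained proof of the whole result under the same hypotheses. The proof rests on one observation: an event of positive probability in the space of infinite samples contains almost every scenario as a term of one of its sequences. It uses no bound on the violation probability, no law of large numbers or ergodic theorem, and no epi-convergence. For problems in min-max form it does not use convexity.

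**Key words.** scenario approach, consistency, min-max optimization, essential supremum

**AMS subject classifications.** 90C15, 90C25, 90C47

## 1. Introduction

The scenario approach [3], [4] handles an uncertain constraint $\theta\in\Theta_\delta$ by sampling it. Let $\Theta_\delta\subseteq\Theta\subseteq\mathbb R^d$ be closed convex sets, with $\delta$ ranging over a probability space $(\Delta,\mathcal F,\mathsf P)$. One draws $\delta^{(1)},\delta^{(2)},\dots$ independently according to $\mathsf P$ and computes a solution $\theta_N^*$ of

$$
\min_{\theta\in\Theta}\ c^\top\theta\quad\text{subject to}\quad\theta\in\Theta_{\delta^{(i)}},\quad i=1,\dots,N. \tag{1}
$$

A sample cannot reveal a set of constraints that has probability zero. The natural limit of (1) is therefore what Ramponi [10] calls the *essential robust problem*:

$$
\min_{\theta\in\Theta}\ c^\top\theta\quad\text{subject to}\quad\mathsf P[\theta\in\Theta_\delta]=1. \tag{2}
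$$

Under the feasibility, coercivity, and measurability hypotheses recalled below, he proves that the minimum of (1) converges almost surely to that of (2), and he proves the corresponding result for min-max problems [10, Theorems 14, 15, and 17].

The difficulty lies in a single step. A cluster point of $(\theta_N^*)$ clearly satisfies all the *sampled* constraints, and one must show that it satisfies *almost all* the constraints. This would be immediate for a point fixed in advance, but a cluster point depends on the sample. In [10] this step rests on Campi and Garatti's bound on the violation probability. In the later proof of Pérez-Aros [9] it rests on an ergodic theorem for random lower semicontinuous functions.

I will show that neither tool is needed. Suppose that, with positive probability, $\theta_N^*$ visits a ball $B$ infinitely often. Then, with positive probability, infinitely many independent constraint sets *all* meet $B$. This is possible only if almost every constraint set meets $B$. Letting $B$ shrink to a cluster point, within a countable family of balls, completes the step.

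**Structure of the paper.** Section 2 sets up the min-max problem and discusses the hypotheses and the earlier proofs. Sections 3 and 4 contain the entire proof of the main result (Theorem 4). Section 5 applies it to problems (1) and (2) (Theorem 5), and section 6 concludes.

## 2. The problem in min-max form

### 2.1. Scenario problems and assumptions

Let $(\Delta^\infty,\mathcal F^\infty,\mathsf P^\infty)$ be the product space of the sequences $(\delta^{(i)})_{i=1}^\infty$. "Almost surely" refers to $\mathsf P^\infty$, and "almost every $\delta$" refers to $\mathsf P$. Measurability may be understood with respect to the completed measures.

Let $\mathcal X\subseteq\mathbb R^d$, and let $f_\delta:\mathcal X\to\mathbb R\cup\{+\infty\}$ be given for each $\delta\in\Delta$. Define

$$
\hat f_N(x)=\max_{i=1,\dots,N}f_{\delta^{(i)}}(x),\qquad y_N^*=\min_{x\in\mathcal X}\hat f_N(x)=\hat f_N(x_N^*). \tag{3}
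$$

If $\hat f_N$ does not attain a finite minimum, $(x_N^*,y_N^*)$ is the placeholder $(x_0,-\infty)$, where $x_0\in\mathcal X$ is fixed. As in [10, sections 1 and 4], it is understood throughout that *the solution $(x_N^*,y_N^*)$ is a random vector*, i.e., a measurable function of the sample. Ties between minimizers may be broken in any measurable way.

A function is *proper* if it is finite somewhere, and *coercive* if all its sublevel sets are bounded.

**Assumption 1.** *The set $\mathcal X$ is closed, every $f_\delta$ is lower semicontinuous, and $\delta\mapsto f_\delta(x)$ is measurable for each $x\in\mathcal X$.*

**Assumption 2.** *Each $\hat f_N$ is almost surely proper. For some $\bar N$, the function $\hat f_{\bar N}$ is coercive on an event of positive probability.*

These are the assumptions of [10] with convexity removed. By Assumption 1, each epigraph

$$
\operatorname{epi}f_\delta=\{(x,y)\in\mathcal X\times\mathbb R:\ f_\delta(x)\le y\}
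$$

is a closed subset of $\mathbb R^{d+1}$.

### 2.2. The essential supremum and the main result

**Definition 1** ([10, Definition 3]). *With the convention $\inf\varnothing=+\infty$, let*

$$
\mathbf L(x)=\inf\{y\in\mathbb R:\ \mathsf P[f_\delta(x)>y]=0\},\qquad y^{**}=\inf_{x\in\mathcal X}\mathbf L(x).
$$

The main result says that, under Assumptions 1 and 2,

- if $\mathbf L$ is proper, then $y^{**}$ is finite and attained, and $y_N^*\to y^{**}$ almost surely;
- if in addition $\mathbf L$ has only one minimizer, then $x_N^*$ converges to it almost surely;
- if $\mathbf L\equiv+\infty$, then $y_N^*$ diverges to $+\infty$ almost surely.

### 2.3. Discussion of the assumptions and comparison with earlier proofs

Coercivity cannot be omitted; see [10, Example 4]. The measurability of the solution, which [10] adopts in the text rather than as a numbered assumption, cannot be omitted either, even for convex problems.

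*Example* 1. Let $\Delta=[0,1]$. Let $\mathcal F$ consist of the countable sets, with probability 0, and their complements. On $\mathcal X=[0,1]^2$ put $f_\delta(u,v)=-u$ if $v=\delta u$, and $f_\delta(u,v)=+\infty$ otherwise. Every $f_\delta$ vanishes at the origin, and at any other point at most one $f_\delta$ is finite. Hence Assumptions 1 and 2 hold, and $y^{**}=0$. However, $y_N^*=-1$ for all $N$ along every constant sequence. Since $\mathsf P$ takes only the values 0 and 1, the map $\delta\mapsto(\delta,\delta,\dots)$ carries $\mathsf P$ to $\mathsf P^\infty$, as one checks on cylinder sets. Thus no null event contains all the constant sequences, and almost sure convergence fails. □

The proof in [10] starts from the bound of [4], or the earlier bound of [3], and passes through ten auxiliary statements. The Borel–Cantelli lemma shows that the violation probability of the solution tends to zero, and Fatou's lemma transfers this to cluster points. It is also shown that $\mathbf L$ is convex, lower semicontinuous, and coercive, and that almost surely $\hat f_N\le\mathbf L$ on all of $\mathcal X$. None of these facts is used here. That the last one should be dispensable was conjectured in [10, section 6]. I do retain from [10] the argument by independent blocks of its Lemma 10, the closing compactness argument, and the reduction of (1) to (3).

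A second line of work relies on epi-convergence and ergodic theory. Seri and Choirat [12] study scenario approximations through epi-convergence. Hess, Seri, and Choirat [6] use an extension of Birkhoff's theorem to represent the *essential intersection* of a random set, which here is the feasible set of (2), as a countable intersection. Proposition 3 below is a close relative of that representation.

The shortest earlier proof that I know is due to Pérez-Aros [9, Theorem 4.1 and Corollary 4.1]. It already dispenses with convexity, and his paper also covers Polish spaces, perturbed objectives, and ergodic sampling. Its key step is a citation of the ergodic theorem of Korf and Wets [7], or alternatively of the epigraphical law of large numbers of Artstein and Wets [1], applied to averages of indicator functions. Convergence of the minima then follows from the theory in [2]. That proof assumes that the constraints form a measurable set-valued map, which Assumption 1 does not imply, and the corollary is stated for feasible essential problems. The proof below establishes the key step directly, using only the theorems of Fubini and Weierstrass and elementary compactness, and it treats the feasible and infeasible cases together.

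The ingredients are classical. Replacing points by small balls goes back at least to Wald's consistency proof [13]. Discarding the null members of a countable family indexed by balls is the usual way to show that a probability is carried by its support [8, Chapter II]. Lemma 2 is a form of a familiar fact about inner measures of product sets; see [5, section 254] for background. The contribution of this paper is to combine them by applying them to the events "the solution visits $B$ infinitely often."

## 3. A property of product probabilities

**Lemma 2.** *If $E\subseteq\Delta^\infty$ is an event of positive probability, then almost every $\delta\in\Delta$ is a term of some sequence in $E$.*

*Proof.* After removing a null set, we may assume that $E\in\mathcal F^\infty$. Let $q_i(\delta)$ be the probability that a random sequence lies in $E$ once its $i$th term has been replaced by $\delta$. By Fubini's theorem $q_i$ is measurable, so that $D=\bigcup_{i=1}^\infty\{q_i>0\}$ belongs to $\mathcal F$, and

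$$
\mathsf P^\infty\big[E\cap\{\delta^{(i)}\notin D\}\big]=\int_{\Delta\setminus D}q_i\,d\mathsf P=0\quad\text{for all }i.
$$

Hence, for all $n$,

$$
0<\mathsf P^\infty[E]\le\mathsf P^\infty\big[\delta^{(1)},\dots,\delta^{(n)}\in D\big]=\mathsf P[D]^n,
$$

which forces $\mathsf P[D]=1$. Every $\delta\in D$ is a term of a sequence in $E$, because $q_i(\delta)>0$ for some $i$. ∎

## 4. Convergence of the scenario solution

**Proposition 3.** *Under Assumption 1, almost surely every cluster point $(\bar x,\bar y)\in\mathcal X\times\mathbb R$ of the sequence $(x_N^*,y_N^*)$ satisfies $\mathbf L(\bar x)\le\bar y$.*

*Proof.* Let $B$ range over the countably many open balls of $\mathbb R^{d+1}$ with rational center and radius. Consider the events

$$
E_B=\{(x_N^*,y_N^*)\in B\text{ for infinitely many }N\}.
$$

If $\delta$ is the $i$th term of a sequence in $E_B$, then $\operatorname{epi}f_\delta$ meets $B$. Indeed, that sequence yields a solution $(x_N^*,y_N^*)\in B$ with $N\ge i$, and $f_\delta(x_N^*)\le y_N^*$. Lemma 2 therefore gives

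$$
\mathsf P^\infty[E_B]>0\quad\Longrightarrow\quad\operatorname{epi}f_\delta\text{ meets }B\text{ for almost every }\delta. \tag{4}
$$

The union of those $E_B$ that have probability zero is a null event. Fix a sample sequence outside it, and let $(\bar x,\bar y)$ be a cluster point of the corresponding solutions. For every $B$ containing $(\bar x,\bar y)$, the sample sequence lies in $E_B$, so $\mathsf P^\infty[E_B]>0$. By (4) and countability, for almost every $\delta$ the closed set $\operatorname{epi}f_\delta$ meets all these balls, and hence contains $(\bar x,\bar y)$. Thus $\mathsf P[f_\delta(\bar x)>\bar y]=0$, which gives $\mathbf L(\bar x)\le\bar y$. ∎

The next theorem contains Theorems 14 and 15 of [10].

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $(x_N^*,y_N^*)$ be measurable solutions of* (3).

1. *If $\mathbf L$ is proper, then $y^{**}$ is finite and is attained by $\mathbf L$.*
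2. *Almost surely $y_N^*\to y^{**}$. In particular, if $\mathbf L\equiv+\infty$, then almost surely $y_N^*\to+\infty$.*
3. *If $\mathbf L$ is proper, then almost surely $(x_N^*)$ is bounded and all its cluster points minimize $\mathbf L$. In particular, if the minimizer $x^{**}$ is unique, then almost surely $x_N^*\to x^{**}$.*

*Proof.* Each of the following two properties holds almost surely.

(a) *$y_N^*\le y^{**}$ for all $N$.* For each rational $t>y^{**}$, choose a point $x_t$ with $\mathbf L(x_t)<t$, so that $\mathsf P[f_\delta(x_t)>t]=0$. Almost surely, then, $y_N^*\le\hat f_N(x_t)\le t$ for all $N$ and all such $t$.

(b) *Every $\hat f_N$ is proper, and some $\hat f_{\hat N}$ is coercive.* The first claim is part of Assumption 2. For the second, split the sample into consecutive blocks of length $\bar N$. The blocks are independent and identically distributed, so by Assumption 2 the maximum over some block is almost surely coercive. Let $\hat N$ be the last index of such a block.

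Fix a sample sequence for which (a), (b), and the conclusion of Proposition 3 hold. For $N\ge\hat N$, the function $\hat f_N\ge\hat f_{\hat N}$ is proper, lower semicontinuous, and coercive on the closed set $\mathcal X$. By Weierstrass's theorem it attains a finite minimum $y_N^*$. These minima are nondecreasing, and by (a) their limit $\bar y$ satisfies $-\infty<\bar y\le y^{**}$.

If $\bar y=+\infty$, then $\bar y=y^{**}$ and $\mathbf L$ is not proper, so there is nothing more to prove.

If $\bar y$ is finite, then the points $x_N^*$, $N\ge\hat N$, lie in the compact set $\{x\in\mathcal X:\hat f_{\hat N}(x)\le\bar y\}$. They have at least one cluster point, and by Proposition 3 each cluster point $\bar x$ satisfies

$$
y^{**}\le\mathbf L(\bar x)\le\bar y\le y^{**}.
$$

Equality holds throughout. Since a bounded sequence with only one cluster point converges, this proves all three claims. ∎

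*Remark.* Suppose that $\{\delta:\operatorname{epi}f_\delta\text{ meets }B\}$ is measurable for every open ball $B$, which is the kind of hypothesis made in [9]. Then the solutions need not be measurable. In the proof of Proposition 3, replace $E_B$ by the larger set $\{\operatorname{epi}f_{\delta^{(i)}}\text{ meets }B\text{ for all }i\}$, which is now an event. Implication (4) follows at once from independence, and the rest is unchanged. □

## 5. Back to the constrained program

For problem (1), the hypotheses of [10] are the following.

**Assumption 3.** *The sets $\Theta$ and $\Theta_\delta\subseteq\Theta$ are closed and convex, and $\{\delta:\theta\in\Theta_\delta\}\in\mathcal F$ for each $\theta\in\Theta$.*

**Assumption 4.** *For each $N$, the set $C_N=\bigcap_{i=1}^N\Theta_{\delta^{(i)}}$ is almost surely nonempty. For some $\bar N$, on an event of positive probability there is a $t\in\mathbb R$ such that $C_{\bar N}\cap\{c^\top\theta\le t\}$ is nonempty and bounded.*

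**Theorem 5** ([10, Theorem 17]). *Let Assumptions 3 and 4 hold, and let the solutions of* (1) *be measurable, with the convention of section 2.1.*

1. *If* (2) *is feasible, then it has a solution $\theta^{**}$, and almost surely $c^\top\theta_N^*\to c^\top\theta^{**}$.*
2. *If this solution is unique, then almost surely $\theta_N^*\to\theta^{**}$.*
3. *If* (2) *is infeasible, then almost surely $c^\top\theta_N^*\to+\infty$.*

*Proof.* Take $\mathcal X=\Theta$, and let $f_\delta(\theta)$ equal $c^\top\theta$ on $\Theta_\delta$ and $+\infty$ elsewhere. Then (3) is problem (1). By Definition 1, $\mathbf L(\theta)$ equals $c^\top\theta$ if $\mathsf P[\theta\in\Theta_\delta]=1$ and $+\infty$ otherwise. Thus minimizing $\mathbf L$ is problem (2), and $\mathbf L$ is proper exactly when (2) is feasible. Assumption 1 holds, and each $\hat f_N$ is almost surely proper.

To apply Theorem 4, it remains to check that $\hat f_{\bar N}$ is coercive whenever $K=C_{\bar N}\cap\{c^\top\theta\le t\}$ is nonempty and bounded. This is standard [11, Corollary 8.7.1], and can be seen as follows. Choose $\theta_0\in K$ and $r>0$ such that the sphere $S=\{\|\theta-\theta_0\|=r\}$ misses $K$. On the compact set $C_{\bar N}\cap S$ we have $c^\top\theta>t\ge c^\top\theta_0$, so there is an $\eta>0$ with $c^\top(\theta-\theta_0)\ge\eta$ on that set. If $\theta\in C_{\bar N}$ and $\|\theta-\theta_0\|\ge r$, then by convexity the segment from $\theta_0$ to $\theta$ meets $C_{\bar N}\cap S$. Therefore

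$$
c^\top(\theta-\theta_0)\ge\frac{\eta}{r}\,\|\theta-\theta_0\|,
$$

and all the sublevel sets of $\hat f_{\bar N}$ are bounded. ∎

## 6. Conclusions

For measurable scenario solutions, closedness and independence make every cluster point essentially feasible. Coercivity supplies a cluster point whenever the minima stay bounded, and comparison with countably many fixed points makes it optimal. Convexity enters only in section 5, to pass from one bounded sublevel set to all of them. The argument gives no rate of convergence, and under these hypotheses convergence can be arbitrarily slow [10, Example 5]. Bounds such as that of [4] remain the tool for finite-sample guarantees, but consistency does not depend on them.
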